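# Effect Heredity Gives Near-Oracle Gaussian Process Prediction with Unknown Length-Scales in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) model with the separable Gaussian kernel has one length-scale per input, and these are usually fitted by non-convex likelihood maximization. We show that, when the model is correct, this optimization can be bypassed at a polylogarithmic cost in sample size. Let the response surface be a centered, unit-variance GP on a $p$-dimensional cube with arbitrary unknown length-scales. It is observed at $n$ independent uniform points, with Gaussian noise of variance $\sigma^2\in(0,1]$. We construct a predictor that takes $p\,n^{O(1)}$ real-arithmetic operations. Its squared error, averaged over the sample path and the data, is at most $1+O(1/\log n)$ times that of the kriging predictor that knows every length-scale and has $\sigma^2n/\{(\log n)^{C}\log(np)\}$ runs. Here $C$ is a large absolute constant. We assume no sparsity, no bound on the order of interactions, and no relation between $n$ and $p$. The factor $\log p$ is unavoidable. The predictor is based on a stage-wise search under weak effect heredity, whose validity we derive from the GP model.

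*Keywords:* Automatic Relevance Determination, Effect Heredity, Kriging, Oracle Inequality, Polynomial-Time Learning.

## 1 Introduction

If the covariance function of a GP is known, kriging is the best predictor and requires only one linear system. With many inputs, the difficulty lies in the unknown length-scales. There may be more of them than runs, and their likelihood can have several local maxima (Cai, 2026). For this reason, Kang and Xu (2025) replace likelihood maximization by a search over low-dimensional kernels, which they keep affordable through the effect heredity principle. Their theory shows that the optimization converges for a given dictionary of kernels. It leaves open whether a search restricted by heredity, or any efficient method, can predict about as well as kriging with the true kernel.

### 1.1 Related Literature

Three lines of work bear on this question.

The first studies Bayesian adaptation. Priors on length-scales and on subsets of inputs attain nearly minimax rates over smoothness classes (Bhattacharya et al., 2014; Yang and Tokdar, 2015) and can select variables consistently (Jiang and Tokdar, 2021). These results concern the exact posterior and give no bound on computing time. For worst-case functions a polynomial bound is not expected. The known algorithms for a noisy parity of $k$ inputs take time $p^{\Omega(k)}$ (Valiant, 2015).

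The second grows a model one input at a time. This is the idea behind adaptive sparse grids and downward closed polynomial spaces (Gerstner and Griebel, 2003; Cohen and Migliorati, 2016). It provably succeeds under randomly perturbed input distributions (Kalai et al., 2009) and for targets assumed to have a staircase structure (Abbe et al., 2022; Zhu et al., 2025). For holomorphic functions of infinitely many inputs, Adcock et al. (2022) obtain near-best rates by compressed sensing, at subexponential cost. None of these results compares with the risk of kriging.

The third comes from experimental design. Hamada and Wu (1992) introduced effect heredity as a working principle. Joseph (2006) and Joseph and Delaney (2007) showed that product correlation functions induce hierarchy and heredity in the prior variances of factorial effects. Their observation is our starting point. It does not yet justify a search, because an effect with a large variance can have a small realized value.

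### 1.2 Our Contribution

We answer the question positively for a correctly specified, centered, unit-variance GP with the separable Gaussian kernel, a uniform random design, and a fixed noise level $\sigma\in(0,1]$. One polynomial-time predictor asymptotically matches oracle kriging once the sample size is multiplied by $\log(np)$ and a power of $\log n$. The guarantee is uniform over all dimensions and all length-scales. To our knowledge, it is the first of this kind.

The proof has three ingredients.

1. Each interaction can be reached along two chains of lower-order effects that are independent of each other. This makes the loss from accidentally small effects comparable to the ordinary estimation error.
2. A fixed polynomial basis can lose a constant factor per input, and over $\log n$ inputs these factors multiply to a power of $n$. We show that the basis has to be adapted for only $O(\log^3 n)$ inputs.
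3. For those inputs, the length-scale can be read from a median of ratios of low-order interactions, with no optimization.

Section 2 describes the model and the oracle. Section 3 establishes the structure of the kernel. Section 4 gives the algorithm and the main theorems. Section 5 contains examples, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Review of the GP Model

### 2.1 Model and Notation

Norms and inner products refer to the uniform probability measure on $[-1,1]^p$. For an unknown $\theta\in[0,\infty)^p$, let

$$f\sim GP(0,K_\theta),\qquad K_\theta(x,x')=\exp\Big\{-\sum_{j=1}^p\theta_j(x_j-x_j')^2\Big\}.$$

We observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $0\le\sigma\le1$, the $x_i$ are uniform, and the $\xi_i$ are standard normal. All are independent of one another and of $f$. Expectations include the randomness of $f$. A kernel and its integral operator share one symbol.

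The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\ell=\log n$ and assume throughout that $n$ exceeds an absolute constant $n_0$.

### 2.2 The Oracle Risk

Let $\lambda_\nu$ be the eigenvalues of $K_\theta$. They sum to one. Define

$$R(t)=\sum_\nu\min(\lambda_\nu,t).$$

This function is nondecreasing and concave, with $\min(1,t)\le R(t)\le1$.

Let $\mathcal R_m^*$ be the expected squared error of kriging from $m$ runs of model (1), with $\theta$ and $\sigma$ known. Let $e_m$ be the least expected squared error of kriging over all noise-free $m$-point designs, again with $\theta$ known. We use two known bounds.

**Proposition 1** (Opper and Vivarelli, 1999; Micchelli and Wahba, 1981). *For $\sigma>0$, $\mathcal R_m^*\ge\sum_\nu\lambda_\nu\sigma^2/(\sigma^2+m\lambda_\nu)$. Also, $e_m$ is at least the sum of all but the $m$ largest eigenvalues.*

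## 3 Hereditary Nature of the Gaussian Kernel

### 3.1 One Input

Let $p=1$, and let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials. Write $\lambda_0\ge\lambda_1\ge\cdots$ for the eigenvalues, and put

$$v_k=\langle P_k,K_\theta P_k\rangle,\qquad \rho(\theta)=v_0,\qquad\gamma(\theta)=v_1/v_0,\qquad q=\min(\theta,1).$$

**Lemma 1** (Effect Hierarchy). *The following hold for every $\theta\ge0$.*

*(a) $v_0\ge v_1\ge\cdots$, $\ \sum_k v_k=1$, $\ v_k\le\theta^k/k!$, and $\sum_k k^2v_k\le2\theta$.*

*(b) $\rho\asymp\min(1,\theta^{-1/2})$, $\ \gamma\asymp1-\rho\asymp q$, and $\sum_i\lambda_i^2=\rho(2\theta)\le(1-cq)\rho(\theta)$. The function $\gamma$ increases strictly from $0$ to $1$, and $\theta\gamma'/\gamma\asymp1$ on $(0,3]$.*

*(c) $\rho\le\lambda_0\le\min(1,\theta^{-1/2})$, $\ v_1\le\lambda_1\le Cv_1$, and $\lambda_0-\rho\le Cqv_1$.*

The next lemma bounds the cost of using Legendre polynomials in place of the unknown eigenfunctions.

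**Lemma 2.** *For every $\theta\ge0$ and $t>0$,*

$$\sum_k\min(v_k,t)\le\min(\lambda_0,e^{Cq}t)+\sum_{i\ge1}\min(\lambda_i,Ct).$$

### 3.2 Many Inputs

A subscript $j$ now refers to input $j$. For a multi-index $\nu$, put $P_\nu=\prod_jP_{\nu_j}(x_j)$. The *effect* $c_\nu=\langle f,P_\nu\rangle$ has variance $v_\nu=\prod_jv_{j,\nu_j}$. For a set $H$ of inputs, let $K_H$ be the product of their kernels, $\lambda_i^H$ its eigenvalues, and $\rho_H=\prod_{j\in H}\rho_j$. From now on $\rho$ without an argument means $\prod_j\rho_j$. If $1_A$ is the indicator index of a set $A$, then $v_{1_A}=\rho\prod_{j\in A}\gamma_j$.

Using eigenfunctions on $H$ and polynomials elsewhere leads to

$$u_\nu=\prod_{j\in H}\lambda_{j,\nu_j}\prod_{j\notin H}v_{j,\nu_j},\qquad R_H(t)=\sum_\nu\min(u_\nu,t).$$

Set

$$s=\lceil5\ell\rceil,\qquad M=n^2,\qquad r=\lceil14\log_2\ell\rceil,\qquad L=\lceil\ell^3\rceil .$$

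An index is *regular* if it has at most $s$ nonzero entries, none exceeding $M$.

**Lemma 3.** *For every $H$ and all $w,t>0$,*

$$\sum_i\min(w\lambda_i^H,t)\ge\frac{wt}{w\rho_H+t}.\tag{2}$$

*If $\rho\ge1/n$, then $\sum_jq_j\le C\ell$ and $\max_j\theta_j\le n^2$. In that case, the indices with more than $s$ nonzero entries have total $u$-weight at most $n^{-2}$, and the irregular indices have total $v$-weight at most $C/n$.*

The next two lemmas describe when the inputs outside $H$ need no length-scale.

**Lemma 4** (Many Comparable Inputs). *Suppose $\rho\ge1/n$. Suppose also that, for some $\vartheta>0$, at least $L$ inputs have $\theta_j\ge\vartheta$ and all inputs outside $H$ have $\theta_j\le2\vartheta$. Then $R_H(t)\le(1+C/\ell)R(t)+C/n$.*

**Lemma 5** (Small High-Order Effects). *Let $V_H$ be the largest $v_{1_S}$ over sets $S$ of $r+2$ inputs outside $H$, or zero if there is no such set. Then $R_H(t)\le(1+C/\ell)R\big(\ell^C(t+V_H)\big)$.*

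## 4 Learning the Predictor

Clip the responses to $[-B,B]$, where $B=6\sqrt\ell$, and split the data into three equal folds. For a function $\psi$ of unit norm, let $\hat c(\psi)$ be the median of the means of $y_i\psi(x_i)$ over $\lceil C_1\ell\log(np)\rceil$ equal blocks of a fold. This is the median-of-means estimator; see Lugosi and Mendelson (2019). Leftover observations are discarded. Put

$$\varepsilon^2=C_0\,\ell^2\log(np)/n,\qquad\tau=\ell^{30}\varepsilon^2,$$

where first $C_1$ and then $C_0$ are chosen large enough. If $\varepsilon>1$, the predictor is zero. Lemmas 6–9 assume $\varepsilon\le1$ and $\rho\ge1/n$.

### 4.1 Forward Stage-wise Search

Two indices in $\{0,\dots,M\}^p$ are *neighbors* if they differ in at most one coordinate. An effect is examined once one of its neighbors has been selected, which is a form of weak heredity.

**Algorithm 1: Hereditary Search (first fold)**

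1. **Initiate:** $\mathcal A=\{0\}$.
2. Repeat $s$ times: add to $\mathcal A$ every neighbor $\nu$ of its current members with $|\hat c(P_\nu)|>2\varepsilon$. If $|\mathcal A|>n$, abort.
3. Return $\mathcal A$ and the set $\mathcal Q$ of all neighbors of its members.

### 4.2 Length-Scales from Ratios of Interactions

Let $A$ be a set of $r$ inputs. For an input $j$, a subset $T\subseteq A\setminus\{j\}$, a dyadic $h\in[1/(2n),1]$, and $i\in\{0,1\}$, define the unit-norm function

$$\psi^i_T(x)=h^{-1/2}P_i(x_j/h)\,\mathbf 1\{|x_j|\le h\}\prod_{k\in T}P_1(x_k).\tag{3}$$

When the inputs in $A$ are active, the ratios $\langle f,\psi_T^1\rangle/\langle f,\psi_T^0\rangle$ are independent Cauchy variables with scale $\gamma(\theta_jh^2)^{1/2}$. All the other length-scales cancel.

**Algorithm 2: Length-Scale Estimation Given $A$ (first fold)**

For each input $j$:

1. For $h=1,\frac12,\frac14,\dots$, compute $\hat m=\operatorname{median}_T|\hat c(\psi_T^1)/\hat c(\psi_T^0)|$. A zero denominator gives the ratio $\infty$.
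2. Stop at the first $h$ with $\hat m^2\le\gamma(2)$, and set $\hat\theta_j=\gamma^{-1}(\hat m^2)/h^2$.
3. If no $h\ge1/(2n)$ qualifies, set $\hat\theta_j=n^2$.

### 4.3 The Predictor and Its Risk

Let $\Pi$ project onto polynomials of degree at most $M$ in each input. The final fit uses hard thresholding (Donoho and Johnstone, 1994).

**Algorithm 3: Prediction**

1. **Initiate:** the list of candidates contains the zero function. Run Algorithm 1, and return zero if it aborts.
2. For each $A$ with $|A|=r$ and $1_A\in\mathcal A$, run Algorithm 2. For each $k\le\min(L,p)$, record the set $H$ of the $k$ inputs with largest $\hat\theta_j$, together with $\tilde\theta_j=\exp(\ell^{-5})\hat\theta_j$ for $j\in H$. Also record $H=\emptyset$.
3. For each record, let $\chi_1,\dots,\chi_n$ be leading orthonormal eigenfunctions of $\tilde K=\Pi K_{\tilde\theta}\Pi$, acting on the polynomials in the inputs $H$. For $H=\emptyset$, use only $\chi_1=1$. Using the second fold, add the candidate
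$$\tilde f=\sum_\psi\hat c(\psi)\,\mathbf 1\{|\hat c(\psi)|>2\varepsilon\}\,\psi .$$
The sum is over $\psi=\chi_iP_\mu$, where $\mu\in\mathcal Q$ vanishes on $H$.
4. Clip the candidates to $[-B,B]$. Return the one, $\hat f$, with the least squared error on the third fold.

**Lemma 6.** *There is an event $\mathcal E$ of probability at least $1-Cn^{-2}$ on which Algorithm 1 does not abort and every computed estimate satisfies $|\hat c(\psi)-\langle f,\psi\rangle|\le\varepsilon$.*

In particular, on $\mathcal E$ the set $\mathcal A$ involves no input with $\theta_j=0$.

**Lemma 7** (Effect Heredity). *For each regular $\nu$ with $v_\nu>0$ there is an event $\mathcal B_\nu$, depending only on $f$, such that $\nu\in\mathcal Q$ on $\mathcal E\setminus\mathcal B_\nu$. For every sum $Z$ of squares of continuous linear functionals of $f$,*

$$E[Z\,\mathbf 1_{\mathcal B_\nu}]\le\frac{6s^2\varepsilon^2}{v_\nu}\,EZ.\tag{4}$$

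*If $\nu=1_S$ with $|S|=r+1$, then on $\mathcal E\setminus\mathcal B_\nu$ we have $1_A\in\mathcal A$ for one of two fixed $r$-element subsets $A$ of $S$.*

**Lemma 8.** *Fix $A$ with $|A|=r$ and a number $V$ with $4\tau\le V\le v_{1_A}$. Put $b=\tau/V$. On $\mathcal E$, outside an event of probability $Cn^{-2}$, Algorithm 2 gives, for all $j$,*

$$|\log(\hat\theta_j/\theta_j)|\le C\ell^{-6}\ \text{ if }\theta_j\ge b/2,\qquad\hat\theta_j\le3b/4\ \text{ if }\theta_j<b/2.$$

**Lemma 9.** *Fix $H$ with $|H|\le L$ and $\theta_j>0$ on $H$. Let $\mathcal F\subseteq\mathcal E$ be an event on which some candidate $\tilde f$ uses this $H$, with $\theta_j\le\tilde\theta_j\le\exp(2\ell^{-5})\theta_j$ for $j\in H$. Then*

$$E\big[\|\tilde f-f\|^2\mathbf 1_{\mathcal F}\big]\le(1+C/\ell)R_H(\ell^5\varepsilon^2)+C/n.$$

These lemmas lead to the main result. Note that the algorithm uses neither $\theta$ nor $\sigma$.

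**Theorem 1** (Oracle Inequality). *There are absolute constants $a,C,n_0$ such that, under model (1), for all $n\ge n_0$, $p\ge1$, $\theta\in[0,\infty)^p$, and $\sigma\in[0,1]$,*

$$E\|\hat f-f\|^2\le\Big(1+\frac C{\log n}\Big)R(t_n),\qquad t_n=\frac{(\log n)^a\log(np)}n .$$

**Corollary 1** (Comparison with Kriging). *In the same setting, if $\sigma>0$, then*

$$E\|\hat f-f\|^2\le\Big(1+\frac C{\log n}\Big)\mathcal R^*_m\qquad\text{for all }1\le m\le\frac{\sigma^2n}{(\log n)^{a+1}\log(np)}.$$

*For every $\sigma\in[0,1]$ and every $m$, we also have $E\|\hat f-f\|^2\le(1+C/\log n)(e_m+mt_n)$.*

The dependence on $p$ cannot be improved, even with unlimited computation.

**Theorem 2** (Necessity of $\log p$). *Let $\sigma=1$, $p\ge16$, $\log p\le n$, and $u=\log p/(16n)$. Consider the $p$ vectors $\theta$ with one entry equal to $u$ and the rest zero. Every predictor based on $n$ runs of model (1) has expected squared error at least $cu$ for one of them, while $\mathcal R_m^*\le4/m+u^2$ for all of them.*

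Thus, when $\log p=o(n)$, matching $\mathcal R^*_m$ within a constant factor for all $\theta$ forces $m=O(n/\log p)$.

### 4.4 Computational Complexity

We count real-arithmetic operations. Elementary functions, the error function, and $\gamma^{-1}$ have unit cost, and a symmetric eigendecomposition has cost polynomial in its size.

Algorithm 1 examines at most $snp(M+1)$ indices. Algorithm 2 is called at most $n$ times and computes $O(p\ell2^r)$ estimates per call. There are at most $nL+2$ candidates, each with at most $n^2p(M+1)$ coefficients.

The operator $\tilde K$ is a tensor product of at most $L$ matrices of size $M+1$, whose entries have closed forms in $\exp$ and $\operatorname{erf}$. Its $n$ leading eigenfunctions are found by multiplying the factors in turn and keeping the $n$ largest products of eigenvalues. The total cost is therefore $p\,n^{O(1)}$, with an absolute exponent.

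## 5 Examples

Concavity of $\min(\cdot,t)$ gives $R\le R_\emptyset$. For $0<\alpha<1$, Lemma 1(a) then yields

$$R(t)\le t^{1-\alpha}\prod_j\sum_k(\theta_j^k/k!)^\alpha.\tag{5}$$

### 5.1 A Growing Number of Interacting Inputs

Let $d\le\frac18\log_2n$ unknown inputs have $\theta_j\le1$, and let the others be inactive. Interactions of all orders up to $d$ may be present. Taking $\alpha=1/2$ gives $R(t)\le4^d\sqrt t$, so the risk is at most $n^{-1/4+o(1)}\sqrt{\log(np)}$. The cost is linear in $p$, whereas enumerating the possible active sets takes $\binom pd$ steps.

### 5.2 All Inputs Active

Suppose that, in some unknown order, $\theta_j\le j^{-\beta}$ with $\beta>1$. For $1/\beta<\alpha<1$, the product in (5) is bounded independently of $p$. The risk is then $O(t_n^{1-\alpha})$, with a constant depending only on $\alpha$ and $\beta$. It tends to zero even when $\log p=n^{0.99}$.

## 6 Conclusion

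Under model (1) with fixed $\sigma>0$, unknown length-scales cost only logarithmic factors in the number of runs, and this cost is achievable in polynomial time. Effect heredity is what makes the search efficient.

The result has limits. It concerns Algorithm 3, and does not analyze maximum likelihood or the algorithm of Kang and Xu. The exponents are large, so it establishes tractability and does not provide a practical implementation. For noise-free experiments we obtain only the second bound in Corollary 1. Removing the factor $\sigma^2$ from the first bound, and treating Matérn kernels or Latin hypercube designs, remain open.

---

# SUPPLEMENTARY MATERIAL

## S1 Proofs and Derivations

The law of $f$ is invariant under reflection of any one input. Hence, if $\psi$ is even and $\psi'$ is odd in some input, then $\langle f,\psi\rangle$ and $\langle f,\psi'\rangle$ are uncorrelated, and so independent. We call this *independence by parity*. The case $\theta=0$ of Lemmas 1 and 2 is trivial, so we take $\theta>0$ there.

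### S1.1 Proof of Lemma 1

(a) Let $\omega\sim N(0,2\theta)$, with density $\varphi_\theta$. Then $\langle g,K_\theta g\rangle=E|\langle g,e^{i\omega x}\rangle|^2$. In terms of spherical Bessel functions, $v_k=(2k+1)E\,\mathsf j_k(\omega)^2$. The recurrences $\mathsf j_k'=k\mathsf j_k/\omega-\mathsf j_{k+1}$ and $\mathsf j_{k+1}'=\mathsf j_k-(k+2)\mathsf j_{k+1}/\omega$ give

$$\big[\omega(\mathsf j_k^2+\mathsf j_{k+1}^2)\big]'=(2k+1)\mathsf j_k^2-(2k+3)\mathsf j_{k+1}^2 .$$

Integrating by parts,

$$v_k-v_{k+1}=-\int\omega\varphi_\theta'(\omega)(\mathsf j_k^2+\mathsf j_{k+1}^2)\,d\omega\ge0.$$

The $v_k$ sum to the trace, which is one. From $|\mathsf j_k(\omega)|\le|\omega|^k/(2k+1)!!$ we get $v_k\le(2\theta)^k/(2k+1)!!\le\theta^k/k!$. Legendre's equation gives $\sum_kk(k+1)|\langle e^{i\omega x},P_k\rangle|^2=2\omega^2/3$, which proves the last bound.

(b) Let $X,X'$ be independent and uniform, and put $D=|X-X'|$. Then $\rho=Ee^{-\theta D^2}$. Given $D$, the midpoint is uniform on $[-1+D/2,\,1-D/2]$, so $E[P_1(X)P_1(X')\mid D]=1-D-D^2/2$. Write $E_\theta$ for expectation under the law of $D$ tilted by $e^{-\theta D^2}$. Then

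$$(\log\rho)'=-E_\theta D^2,\qquad\gamma=E_\theta(1-D-D^2/2),\qquad\gamma'=\operatorname{Cov}_\theta(D+D^2/2,\,D^2).$$

Put $h=\min(1,\theta^{-1/2})$. The tilted density of $D/h$ is proportional to $(2-hz)_+e^{-qz^2}$ on $z\ge0$. The pair $(h,q)$ lies in the compact set $\{\max(h,q)=1\}\subset[0,1]^2$. On this set, the normalizing constant, the moments, and the covariance of $z+hz^2/2$ with $z^2$ are continuous and positive. Hence

$$\rho\asymp h,\qquad E_\theta D\asymp h,\qquad E_\theta D^2\asymp h^2,\qquad\gamma'\asymp h^3 .$$

All the claims follow, using $\rho(0)=1$, $\gamma(0)=0$, $\theta h^2=q$, and $\sum_i\lambda_i^2=EK_\theta(X,X')^2$.

(c) The row integrals of $K_\theta$ are at most $\min(1,\theta^{-1/2})$, which bounds $\lambda_0$. By parity, the compression of $K_\theta$ to the span of $P_0,P_1$ is diagonal. The min–max principle gives $\lambda_0\ge v_0$ and $\lambda_1\ge v_1$. Also $\lambda_1\le\min(\lambda_0,1-\rho)\le C\rho q\le Cv_1$. If $\theta\ge1$, then $\lambda_0\le Cv_1$. If $\theta\le1$, then $\lambda_0-\rho\le1-v_1-v_0\le\theta^2\le C\theta v_1$. ∎

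### S1.2 Proof of Lemma 2

We first show that, for a large absolute integer $\kappa$ and all integers $I\ge1$,

$$\sum_{k\ge\kappa I}v_k\le\sum_{i\ge I}\lambda_i.\tag{6}$$

*Case 1: $I\le\sqrt\theta/2$.* By Lemma 1(a), the first $\lceil2\sqrt\theta\rceil\le3\sqrt\theta$ of the $v_k$ sum to at least $1/2$. Since the $v_k$ decrease,

$$\sum_{k<\kappa I}v_k\ge\min\Big\{\frac12,\frac{\kappa I}{6\sqrt\theta}\Big\}\ge\frac I{\sqrt\theta}\ge\sum_{i<I}\lambda_i .$$

*Case 2: $\sqrt\theta/2<I<\theta$.* Let $g$ take the values $a_0,\dots,a_i$ on $i+1$ equal cells of width $w=2/(i+1)$, where $i\ge1$. Then

$$|\langle g,e^{\mathrm i\omega x}\rangle|=\Big|\frac{\sin(\omega w/2)}{\omega}\Big|\,\Big|\sum_ka_ke^{\mathrm i\omega kw}\Big| .$$

On $|\omega|\le\pi/w$ the first factor is at least $w/\pi$. Parseval's identity on this interval gives $\langle g,K_\theta g\rangle\ge(4/\pi)\varphi_\theta(\pi/w)\|g\|^2$. So $\lambda_i\ge\varphi_\theta(\pi i)$. With $z=I^2/\theta\in[1/4,I]$, the right side of (6) is at least $I\lambda_{2I}\ge ce^{-\pi^2z}$.

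For $|\omega|\le k/2$ we have $|\mathsf j_k(\omega)|\le(e/4)^k$. The left side of (6) is therefore at most

$$P(|\omega|>\kappa I/2)+\sum_{k\ge\kappa I}(2k+1)(e/4)^{2k}\le2e^{-\kappa^2z/16}+Ce^{-\kappa z/2}.$$

Since $z\ge1/4$, a large $\kappa$ suffices.

*Case 3: $I\ge\theta$.* Expanding $e^{2\theta xx'}$ shows that $K_\theta\succeq\sum_{k\le I}\frac{(2\theta)^k}{k!}\,g_k\otimes g_k$, where $g_k=x^ke^{-\theta x^2}$. The coefficients of $P_k$ are at most $C^k$, so the Gram matrix of $g_0,\dots,g_I$ has least eigenvalue at least $e^{-2\theta}c^I$. Hence

$$\lambda_I\ge e^{-2\theta}c^I\min\{1,(2\theta)^I/I!\}\ge(c\theta/I)^I .$$

The left side of (6) is at most $2(e\theta/\kappa I)^{\kappa I}\le2(e/\kappa)^{\kappa I}(\theta/I)^I$. This proves (6).

We now prove the lemma with $2\kappa$ as the constant in its last sum. Let $I=1+\#\{i\ge1:\lambda_i>2\kappa t\}$.

If $I\ge2$, the right side is at least $2\kappa t(I-1)+\sum_{i\ge I}\lambda_i\ge\kappa It+\sum_{k\ge\kappa I}v_k$, which bounds the left side.

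If $I=1$, the right side equals $\min(1,e^{Cq}t+1-\lambda_0)$ and the left side is at most $\min(1,t+1-\rho)$. Lemma 1(c) gives $\lambda_0-\rho\le Cq\lambda_1\le2C\kappa qt$, which completes the proof. ∎

### S1.3 Proof of Lemma 3

We have $\min(w\lambda,t)\ge w\lambda\cdot t/(w\lambda+t)$. Apply Jensen's inequality with weights $\lambda_i^H$, and use $\sum_i(\lambda_i^H)^2\le\rho_H$. This gives (2).

Now let $\rho\ge1/n$. Then $\sum_j(1-\rho_j)\le-\log\rho\le\ell$ and $\theta_j\le\rho_j^{-2}\le n^2$. Under the probability weights $u_\nu$, the entries of $\nu$ are independent, with $P(\nu_j\ne0)\le1-\rho_j$. Their number $N$ of nonzero entries satisfies $E2^N\le e^\ell$, so $P(N>s)\le n^{-2}$. Finally, $\sum_j\theta_j\le n^2\sum_jq_j$. By Lemma 1(a), the $v$-weight of indices with an entry above $M$ is at most $2\sum_j\theta_j/M^2\le C\ell/n^2$. ∎

### S1.4 Proof of Lemma 4

Let $G$ consist of $L$ inputs with $\theta_j\ge\vartheta$. Since $\sum_jq_j\le C\ell$, we have $\vartheta\le C\ell^{-2}$.

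Define the *excess* of $\nu$ as $\sum_{j\notin H}(\nu_j-1)_+$. Under the weights $u_\nu$, the mean of $2^{\text{excess}}$ is at most $\prod_{j\notin H}(1+C\theta_j^2)\le C$. At a cost of $C/n$, we may therefore keep only indices whose support size and excess are both at most $s$. If the excess is zero, then $u_\nu\le\lambda_\nu$ by Lemma 1(c). These indices contribute at most $R(t)$.

Suppose $\nu$ has excess $k\ge1$. Truncate its entries outside $H$ at one, obtaining $\bar\nu$. By Lemma 1, $u_\nu\le(C\vartheta)^ku_{\bar\nu}$. For a $k$-element set $T\subseteq G\setminus\operatorname{supp}\nu$, put $\nu'=\bar\nu+1_T$. This index has excess zero and $u_{\nu'}\ge(c\vartheta)^ku_{\bar\nu}$. Consequently,

$$\min(u_\nu,t)\le C^k\min(\lambda_{\nu'},t).$$

Each $\nu$ admits at least $\binom{L-s}k$ sets $T$. Each $\nu'$ arises from at most $\binom{2s}ks^k$ pairs $(\nu,T)$. So the indices of excess $k$ contribute at most

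$$\Big(\frac{2Cs^2}{L-s}\Big)^kR(t)\le(C/\ell)^kR(t).$$

Summing over $k$ proves the lemma. ∎

### S1.5 Proof of Lemma 5

Put $k=r+2$ and $Q=\sum_{j\notin H}q_j$. Any constant to the power $k$ is at most a constant power of $\ell$. Let $C_2$ be a large constant.

*Case 1: $Q\le C_2k$.* Apply Lemma 2 to the inputs outside $H$, one at a time. This gives

$$R_H(t)\le\sum_\nu\min\big(\lambda_\nu,\ e^{CQ}C^{z(\nu)}t\big),$$

where $z(\nu)$ counts the nonzero entries outside $H$. If $z(\nu)<k$, the threshold is at most $\ell^Ct$.

Group the other terms by their entries outside $H$. A group contributes at most $w=\prod_{j\notin H}\lambda_{j,\nu_j}$. Lemma 1(c) gives $\lambda_{j,0}\le e^{Cq_j}\rho_j$ and $\lambda_{j,1}\le C\rho_j\gamma_j$. Use the second bound at $k$ nonzero entries and the first elsewhere. Then

$$w\rho_H\le e^{CQ}C^kV_H\le\ell^CV_H .$$

By (2), $w\le(1+1/\ell)\sum_i\min(w\lambda_i^H,\ell^{C+1}V_H)$. Adding the two kinds of terms proves the claim.

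*Case 2: $Q>C_2k$.* Here $V_H>0$. Draw $\nu$ with probabilities $\lambda_\nu$. We have $1-\lambda_{j,0}\ge1-\sqrt{\rho_j}\ge cq_j$. So we can mark each $j\notin H$ independently with probability $c'q_j$, for a small constant $c'$, by randomly thinning the event $\{\nu_j\ge1\}$.

If $j$ is unmarked, the conditional mean of $\lambda_{j,\nu_j}$ is at most $\rho(2\theta_j)/(1-c'q_j)\le\rho_j$. The mean is also at most $\rho_j$ for $j\in H$.

If $j$ is marked, the largest value $\lambda_{j,0}$ has been excluded. The conditional mean is then at most $\min\{\rho(2\theta_j),\lambda_{j,1}\}\le\rho_j\min(1,C\gamma_j)$.

Thus $E[\lambda_\nu\mid\text{marks}]\le C^kV_H$ whenever there are at least $k$ marks. For large $C_2$ the expected number of marks is at least $8k$. By Chernoff's bound, there are then at least $k$ marks with probability at least $1-e^{-k}\ge1-1/\ell$. For $t'=\ell C^kV_H$, conditional Jensen gives

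$$R(t')\ge E\frac{t'}{\lambda_\nu+t'}\ge\frac{1-1/\ell}{1+1/\ell}.$$

Since $R_H\le1$, the claim follows. ∎

### S1.6 Proof of Lemma 6

Let $\bar f$ be the regression function of the clipped response, given $f$. Then $|\bar f|\le B$. An unclipped response is marginally normal with variance at most two, so

$$E\|\bar f-f\|^2\le Ce^{-B^2/4}=Cn^{-9}.\tag{7}$$

Given $f$, each $y_i\psi(x_i)$ has mean $\langle\bar f,\psi\rangle$ and variance at most $B^2$. By Chebyshev's inequality and the choice of $C_0$, a block mean errs by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp\{-C_1\ell\log(np)/8\}$.

There are at most $\exp\{C\ell\log(np)\}$ functions that are either regular $P_\nu$ or of the form (3). Given the first fold, the second fold uses at most $pn^C$ functions. Let $\mathcal E$ be the event that all these estimates err by at most $\varepsilon/2$ and that $\|\bar f-f\|\le\varepsilon/2$. A union bound and (7) give $P(\mathcal E^c)\le Cn^{-2}$. On $\mathcal E$, Bessel's inequality for $\bar f$ gives $|\mathcal A|\le1+B^2/\varepsilon^2\le n$. ∎

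### S1.7 Proof of Lemma 7

Let $\nu$ have support $\{j_1,\dots,j_k\}$. If $k\le1$, then $\nu$ is a neighbor of zero, and we take $\mathcal B_\nu=\emptyset$. Otherwise, form two chains of neighbors from $0$ to $\nu$.

- The first sets coordinates $j_2,\dots,j_k$ to their final values in turn, and sets $j_1$ last.
- The second sets coordinate $j_1$ to one, then sets $j_2,\dots,j_k$, and finally corrects $j_1$ if necessary.

Each chain has at most $s$ interior indices. They lie coordinatewise below $\nu$, so their effects have variance at least $v_\nu$ by Lemma 1(a). In input $j_1$, the interior indices of the first chain have degree zero and those of the second have degree one. The corresponding effects are independent by parity.

Let $\mathcal B_\nu$ be the union of the events $\{|c_\alpha|\le3\varepsilon,\ |c_\beta|\le3\varepsilon\}$, where $\alpha$ is interior to the first chain and $\beta$ to the second. Each has probability at most $(6\varepsilon)^2/(2\pi v_\nu)\le6\varepsilon^2/v_\nu$.

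On $\mathcal E\setminus\mathcal B_\nu$, all interior effects of one chain exceed $3\varepsilon$ in absolute value. They are all selected within $s$ stages, so $\nu\in\mathcal Q$. If $\nu=1_S$, the last interior index of that chain is $1_{S\setminus\{j_1\}}$ or $1_{S\setminus\{j_k\}}$.

For (4), write a linear functional as $a_1c_\alpha+a_2c_\beta+\zeta$, with independent centered Gaussian summands. Conditioning $c_\alpha$ and $c_\beta$ to lie in $[-3\varepsilon,3\varepsilon]$ keeps the summands independent and centered, and does not increase their variances. So it does not increase $EZ$. Summing over at most $s^2$ pairs gives (4). ∎

### S1.8 Proof of Lemma 8

Put $\delta=\ell^{-6}$, so that $\varepsilon/\sqrt V=\delta^{5/2}\sqrt b$. Note that $1/n\le b\le1/4$.

*Step 1: Accuracy of the medians.* Suppose $\theta_j\ge n^{-10}$. There are at most $C\ell n^{10}$ such inputs. Consider a dyadic $h$ with $h=1$ or $\theta_jh^2>1/4$, and put $g=\gamma(\theta_jh^2)$. By parity and rescaling,

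$$\langle f,\psi_T^0\rangle=\sqrt{w_T}\,\zeta_T,\qquad\langle f,\psi_T^1\rangle=\sqrt{w_Tg}\,\zeta_T',\qquad w_T=v_{1_T}\frac{h\rho(\theta_jh^2)}{\rho_j},$$

where all the $\zeta_T,\zeta_T'$ are independent standard normals. Lemma 1(b) gives $w_T\ge cV$.

The median of $|\zeta_T'/\zeta_T|$ is one. For a small constant $c_1$, each of the events

$$\{|\zeta_T'/\zeta_T|\le1+\delta,\ |\zeta_T|\ge c_1\delta\},\qquad\{|\zeta_T'/\zeta_T|\ge1-\delta,\ |\zeta_T|\ge c_1\delta\}$$

has probability at least $1/2+c\delta$. There are at least $2^{r-1}\ge\ell^{14}/2$ sets $T$. By Hoeffding's inequality, each event holds for a strict majority of them, except with probability $2e^{-c\ell^2}$. This permits a union bound over $j$ and $h$.

If $|\zeta_T|\ge c_1\delta$, then $\varepsilon/|\langle f,\psi_T^0\rangle|\le\delta\sqrt b$. On $\mathcal E$ it follows that

$$|\hat m-\sqrt g|\le C\delta(\sqrt g+\sqrt b).\tag{8}$$

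*Step 2: The stopping rule.* Let $h_*$ be the largest dyadic $h\le1$ with $\theta_jh^2\le1$. Lemma 3 gives $h_*\ge1/(2n)$, and (8) applies to every dyadic $h\ge h_*$. Since $\gamma(1)<\gamma(2)<\gamma(3)$, the algorithm stops at some $h\ge h_*$ with $\theta_jh^2\le3$.

If $\theta_j\ge b/2$, then $\theta_jh^2\ge b/2$, and (8) gives $|\log(\hat m^2/g)|\le C\delta$. If $\theta_j<b/2$, then $h=1$ and $\hat m^2\le(1+C\delta)\gamma(b/2)$. Both conclusions now follow from $\theta\gamma'/\gamma\asymp1$ on $(0,3]$.

*Step 3: The remaining inputs.* Suppose $\theta_j<n^{-10}$. Then $j\notin A$, because $\gamma_k\ge V\ge1/n$ for $k\in A$. At $h=1$ the denominators $c_{1_T}$ do not depend on $j$. As in Step 1, a strict majority satisfy $\varepsilon/|c_{1_T}|\le\delta\sqrt b$, except with probability $e^{-c\ell^2}$.

Over all such $j$ and all $T$, the numerators are distinct effects $c_\nu$ with $v_\nu\le Cn^{-10}$. The probability that one of them exceeds $\varepsilon$ in absolute value is at most $\sum3v_\nu^2/\varepsilon^4\le Cn^{-8}$. Otherwise $\hat m\le C\delta\sqrt b$ at $h=1$, and $\hat\theta_j\le3b/4$. ∎

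### S1.9 Proof of Lemma 9

*Step 1: Comparing the kernels.* On $\mathcal F$, comparison of the spectral densities gives

$$K_H\preceq\prod_{j\in H}(\tilde\theta_j/\theta_j)^{1/2}K_{\tilde\theta}\preceq2K_{\tilde\theta}.$$

In the other direction, consider the box $\omega_j^2\le12\tilde\theta_j\ell$, $j\in H$. There the spectral density of $K_{\tilde\theta}$ is at most $\exp(9L\ell^{-4})\le2$ times that of $K_H$. Its mass outside the box is at most $2Ln^{-3}\le n^{-2}$. So $K_{\tilde\theta}\preceq2K_H+N$, where $N\succeq0$ has trace at most $n^{-2}$.

Adding $N$ raises the ordered eigenvalues by nonnegative amounts that sum to its trace. Compression by $\Pi$ does not raise them. Hence the eigenvalues $\tilde\lambda_i$ of $\tilde K$ satisfy

$$\sum_i\min(w\tilde\lambda_i,t)\le2\sum_i\min(w\lambda_i^H,t)+wn^{-2}.\tag{9}$$

*Step 2: Splitting the error.* On $\mathcal E$, thresholding a coefficient $c$ incurs squared error at most $\min(c^2,9\varepsilon^2)$. Indeed, a retained coefficient has $|c|\ge\varepsilon$, and a discarded one has $|c|\le3\varepsilon$.

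Write $f=\sum_\mu f_\mu(x_H)P_\mu$, summing over $\mu$ that vanish on $H$. The process $f_\mu$ has covariance $wK_H$, where $w=v_\mu/\rho_H$. By Lemma 3, irregular $\mu$ and the parts $(I-\Pi)f_\mu$ cost at most $C/n$ in expectation.

Fix a regular $\mu$ with $w>0$. Put $F=\Pi f_\mu$, and let $\Lambda$ be the squared error of the candidate in estimating $F$. On $\mathcal F$ we always have $\Lambda\le\|F\|^2$. Define

$$t_1=\ell^2\varepsilon^2,\qquad t_2=\ell^5\varepsilon^2,\qquad S_\mu=\sum_i\min(w\lambda_i^H,t_2).$$

*Step 3: The error when $\mu\in\mathcal Q$.* Let $W$ be the span of the eigenfunctions of $\tilde K$ with $w\tilde\lambda_i\ge\ell\varepsilon^2$, and let $\Pi_W$ project onto it. There are at most $n$ of these eigenfunctions, so the candidate uses them all. Thus

$$\Lambda\le9\varepsilon^2\dim W+\|(\Pi-\Pi_W)F\|^2 .$$

By (9), the first term is at most $18S_\mu/\ell+9wn^{-2}$. For the second, on the range of $\Pi$,

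$$\Pi-\Pi_W\preceq(1+1/\ell)\,t_1(w\tilde K+t_1)^{-1}\preceq(1+1/\ell)\,2t_1(w\Pi K_H\Pi+2t_1)^{-1}.$$

The last operator is deterministic, so the dependence of $\tilde\theta$ on $f$ causes no difficulty. Its quadratic form in $F$ has expectation at most $(1+1/\ell)S_\mu$.

*Step 4: The error when $\mu\notin\mathcal Q$.* Lemma 7 with $Z=\|F\|^2$ bounds this contribution by $6s^2\varepsilon^2/\rho_H$. Altogether,

$$E[\Lambda\mathbf 1_{\mathcal F}]\le\min\Big\{w,\ (1+C/\ell)S_\mu+9wn^{-2}+6s^2\varepsilon^2/\rho_H\Big\}.$$

If $w\rho_H\le t_2/\ell$, then (2) gives $w\le(1+1/\ell)S_\mu$. Otherwise (2) gives $S_\mu\ge t_2/\{(1+\ell)\rho_H\}$, so $6s^2\varepsilon^2/\rho_H\le CS_\mu/\ell$. Finally, sum over $\mu$, using $\sum_\mu w\le1$ and $\sum_\mu S_\mu\le R_H(t_2)$. ∎

### S1.10 Proof of Theorem 1

If $\varepsilon>1$, then $t_n\ge1$ for $a\ge3$, and the zero predictor has risk $1=R(t_n)$. So assume $\varepsilon\le1$.

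*Step 1: Reduction to the best candidate.* We use Theorem 7.1 of Györfi et al. (2002). Suppose the response and $N$ fixed candidates are bounded by $B$, and one candidate is chosen by least squares on $n'$ independent observations. For $0<\eta\le1$, its expected squared distance from the regression function is at most $1+\eta$ times the smallest such distance, plus $CB^2(1+\log N)/(\eta n')$.

Apply this with $\eta=1/\ell$, conditionally on $f$ and the first two folds. Clipping does not increase the distance to $\bar f$. Together with (7), this gives

$$E\|\hat f-f\|^2\le(1+C/\ell)E\Delta+C\ell^3/n,\qquad\Delta=\min_{\tilde f}\|\tilde f-f\|^2\le\|f\|^2 .$$

Since $\ell^3/n\le R(\ell^4/n)/\ell$, it suffices to prove

$$E\Delta\le(1+C/\ell)R(\ell^C\varepsilon^2)+C/n.\tag{10}$$

As $E\|f\|^4\le3$, an event of probability $Cn^{-2}$ contributes at most $C/n$ to $E\Delta$.

If $\rho<1/n$, then (2) gives $R(\ell/n)\ge1/(1+1/\ell)$, and (10) follows from $E\Delta\le1$. Assume from now on that $\rho\ge1/n$. Let $V$ be the largest $v_{1_S}$ over sets of size $r+1$, with $V=0$ if $p\le r$. Then $V_\emptyset\le V$.

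*Step 2: The case $V<4\tau$.* Lemmas 9 and 5 with $H=\emptyset$ give (10).

In the remaining steps, $V\ge4\tau$. Fix a maximizing set $S$, and put $b=\tau/V$ and $\mathcal B=\mathcal B_{1_S}$.

*Step 3: A deterministic choice of $H$.* Let $\theta_{(L)}$ be the $L$th largest $\theta_j$, or zero if $p<L$. Put $\vartheta=\max(b,\theta_{(L)})$. Fewer than $L$ of the $\theta_j$ exceed $\vartheta$. So some interval $(\vartheta',2^{1/L}\vartheta')\subset[\vartheta,2\vartheta]$ contains none of them. Let $H=\{j:\theta_j>\vartheta'\}$. Then $|H|<L$, and $\theta_j\le2\vartheta$ outside $H$.

If $\vartheta=\theta_{(L)}$, Lemma 4 applies. If $\vartheta=b$, then $V_H\le CbV=C\tau$, and we use Lemma 5. In both cases,

$$R_H(\ell^5\varepsilon^2)\le(1+C/\ell)R(\ell^C\varepsilon^2)+C/n.\tag{11}$$

*Step 4: The error outside $\mathcal B$.* By Lemma 7, on $\mathcal E\setminus\mathcal B$ Algorithm 2 is run with one of two fixed subsets $A$ of $S$. Both satisfy $v_{1_A}\ge V$. Discard the two exceptional events of Lemma 8.

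The gap $(\log2)/L$ in $\log\theta$ is much larger than $C\ell^{-6}$. So the inputs in $H$ have the $|H|$ largest estimates, and $H$ is recorded with $\theta_j\le\tilde\theta_j\le\exp(2\ell^{-5})\theta_j$. By Lemma 9 and (11), $E[\Delta\mathbf 1_{\mathcal B^c}]$ is at most the right side of (10).

*Step 5: The error on $\mathcal B$.* Use the candidate with $H=\emptyset$. Put $\beta=6s^2\varepsilon^2/V$, and note that $\beta\le1/\ell$. On $\mathcal E$, the error at a regular index $\nu$ with $v_\nu>0$ is at most $c_\nu^2$. It is also at most $9\varepsilon^2+c_\nu^2\mathbf 1_{\mathcal B_\nu}$. By (4), its expectation on $\mathcal E\cap\mathcal B$ is at most $\min(\beta v_\nu,15s^2\varepsilon^2)$. Summing over $\nu$ and applying Lemma 5,

$$E[\Delta\mathbf 1_{\mathcal B}]\le\beta R_\emptyset(3V)+\frac Cn\le2\beta R(\ell^CV)+\frac Cn\le\frac2\ell R(\ell^{C+1}\beta V)+\frac Cn .$$

The last step uses the concavity of $R$ and $\ell\beta\le1$. Since $\beta V=6s^2\varepsilon^2$, adding this bound to that of Step 4 proves (10). ∎

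### S1.11 Proof of Corollary 1

If $\sigma^2/m\ge\ell t_n$, then $1/\lambda+m/\sigma^2\le(1+1/\ell)/\min(\lambda,t_n)$ for every $\lambda>0$. Proposition 1 then gives $R(t_n)\le(1+1/\ell)\mathcal R_m^*$. It also gives $R(t_n)\le mt_n+e_m$ for every $m$. Both claims follow from Theorem 1. ∎

### S1.12 Proof of Theorem 2

Let the active input $J$ be uniform on $\{1,\dots,p\}$. Then $f(x)=g(x_J)$, where $g$ is a one-dimensional GP independent of $J$. Write $g_k=\langle g,P_k\rangle$. We have $E\|g-g_0\|^2=1-\rho(u)\le u$. So the event

$$\|g-g_0\|^2\le8u,\qquad g_1^2\ge v_1/4$$

has probability at least $2/5$.

Fix such a path $g$. For each value of $J$, the Kullback–Leibler divergence of the data from the model $y=g_0+\xi$ is at most $4nu=(\log p)/4$. By Fano's inequality, every estimate of $J$ is wrong with probability at least $1/2$.

Given a predictor $\hat f$, put $a_j=\langle\hat f,P_1(x_j)\rangle$ and $\hat J=\arg\max_j|a_j|$. If $\hat J\ne J$, then

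$$\|\hat f-f\|^2\ge(a_J-g_1)^2+a_{\hat J}^2\ge(a_J-g_1)^2+a_J^2\ge g_1^2/2 .$$

The risk averaged over $J$ is therefore at least $cv_1\ge cu$.

An oracle that knows $J$ can estimate $g_0$ and $g_1$ by sample means, each with mean squared error at most $2/m$. The other effects have total variance at most $u^2$ by Lemma 1(a). Kriging is the Bayes predictor, so $\mathcal R_m^*\le4/m+u^2$. ∎
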